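# Convex Optimization over Possibly Disjoint Fixed Point Sets of Quasi-nonexpansive Mappings, with an Application to Bandwidth Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed point methods for bandwidth allocation minimize a strongly convex function over the intersection of two fixed point sets, which is assumed to be nonempty. We remove this assumption. Let $C$ and $D$ be the nonempty fixed point sets of two quasi-nonexpansive, weakly fixed-point closed mappings on a Hilbert space, and let $\delta$ be the distance between them. Suppose that the sets meet or that a bounded convex set containing $C$ is known. We give a single-loop algorithm for minimizing the objective over $\{x\in C: d(x,D)\le\theta\delta\}$, which is $C\cap D$ when the sets meet. For every $\theta>1$ it converges strongly without any error bound; an extended-valued objective needs only a condition on its domain. For $\theta=1$ it converges strongly if the sets meet or if the mappings satisfy an error bound with a known modulus. The last restriction is sharp: one method can handle $\theta=1$ for a whole family of moduli if and only if a single modulus dominates the family. In particular, no method that accesses the mappings by evaluation handles $\theta=1$ for all of them, even in $\mathbb R^3$.

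**Keywords:** inconsistent constraints, quasi-nonexpansive mapping, fixed point optimization algorithm, error bound, bandwidth allocation

**MSC:** 90C25, 47J25, 47H09, 90C60

## 1. Introduction

### 1.1. Background

In utility-based bandwidth allocation, $S$ sources share links with capacities $c_l>0$. The admissible rate vectors form the polytope
$$C=\mathbb R^S_+\cap\bigcap_l C_l,\qquad C_l:=\Big\{x\in\mathbb R^S:\sum_{s\text{ uses }l}x^s\le c_l\Big\}.$$
The proportionally fair allocation maximizes $\mathcal U(x):=\sum_s w_s\log x^s$, with weights $w_s>0$, over $C$. Iiduka [14] added an operational constraint $D:=\{x:\mathcal P(x)\le p\}$, where $\mathcal P$ is convex and possibly nonsmooth.

### 1.2. Operational constraints that cannot be met

A policy may demand more than the links can carry, and the operator may not know this beforehand. Capacities cannot be exceeded, so the allocation must remain in $C$. It should then come as close as possible to $D$, exactly or up to a prescribed factor, and maximize the utility subject to that. When the policy is attainable, this is the original problem.

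### 1.3. Optimization over fixed point sets

Projections onto $C$ and $D$ are generally expensive. However, $C$ is the fixed point set of the nonexpansive mapping $T_{\rm proj}:=P_{\mathbb R^S_+}\prod_lP_{C_l}$. If $D\neq\emptyset$, then $D$ is the fixed point set of the subgradient projection
$$Q_{\rm sp}(x):=\begin{cases}x-\dfrac{\mathcal P(x)-p}{\|\mathcal P'(x)\|^2}\,\mathcal P'(x)&\text{if }\mathcal P(x)>p,\\ x&\text{otherwise,}\end{cases}\qquad \mathcal P'(x)\in\partial\mathcal P(x),$$
which is quasi-firmly nonexpansive and fixed-point closed (see [14, Sections 1.3 and 2.1]).

The main theorem of [14] treats a nonexpansive $T$ and a quasi-firmly nonexpansive, fixed-point closed $Q$ on $\mathbb R^S$, together with a strongly convex $f$ whose gradient is Lipschitz continuous. Under suitable conditions on the parameters, it shows that
$$x_{n+1}=\beta_nx_n+(1-\beta_n)T\big(Q_\alpha x_n-\mu\alpha_n\nabla f(Q_\alpha x_n)\big),\qquad Q_\alpha:=\alpha I+(1-\alpha)Q,\tag{1}$$
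converges to the minimizer of $f$ over $\mathrm{Fix}(T)\cap\mathrm{Fix}(Q)$, *provided that this set is nonempty*.

### 1.4. Main problem and objective

Let $H$ be a real Hilbert space. The terms used below are defined in Section 2.

**Problem 1.1.** Given $\theta\ge1$ and $T,Q:H\to H$, put
$$C:=\mathrm{Fix}(T),\quad D:=\mathrm{Fix}(Q),\quad \delta:=\inf_{x\in C}d(x,D),\quad X_\theta:=\{x\in C:d(x,D)\le\theta\delta\}.$$
Assume the following.

- **(A1)** $T$ and $Q$ are quasi-nonexpansive and weakly fixed-point closed, and $C,D\ne\emptyset$.
- **(A2)** A closed convex set $B\supset C$ is given, and either $C\cap D\ne\emptyset$ or $B$ is bounded.
- **(A3)** $f=g+h$ is strongly convex with constant $c>0$. Here $g:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $h:H\to(-\infty,\infty]$ is proper, lower semicontinuous and convex.
- **(A4)** Some $z\in C$ with $f(z)<\infty$ satisfies $d(z,D)=\delta$ or $d(z,D)<\theta\delta$.

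Find the minimizer $x^\star$ of $f$ over $X_\theta$.

By (A2) and weak compactness, the infimum $\delta$ is attained. Hence (A4) is automatic when $f$ is finite. The set $X_\theta$ is closed and convex, so $x^\star$ exists and is unique. If $C\cap D\ne\emptyset$, then $X_\theta=C\cap D$ for every $\theta$. Thus the problem of [14] is a special case, with $B=H=\mathbb R^S$ and $h=0$.

Our objective is to solve Problem 1.1 by evaluating $T$ and $Q$, without knowing $\delta$ or whether $\delta=0$.

### 1.5. Related work and contributions

The hybrid steepest descent method [20] has been extended to quasi-nonexpansive mappings in [8, 12, 14, 15, 17, 21]. These results cover Hilbert spaces, families of mappings and nonsmooth objectives. All of them assume a common fixed point.

Inconsistent constraints are treated in [10, 16, 20] by minimizing a proximity function. That approach uses exact projections onto the conflicting sets. Hierarchical methods such as [6, 7, 18] work with convex functions, monotone operators or nonexpansive mappings, and their multilevel convergence results use error bounds or related integrability conditions. They do not give the distance to $D$ from a merely quasi-nonexpansive $Q$. A nearest pair of points of two intersections of simple sets is computed in [1] for polyhedra and in [9] for compact strictly convex sets. Both use increasingly long inner loops and have no objective function.

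This paper makes two contributions.

1. Theorem 3.1 removes the common fixed point assumption from the result of [14], using a new algorithm. Problem 1.1 is solved for every $\theta>1$ with no further assumption, and for $\theta=1$ under an error bound with any known modulus. To our knowledge, this is the first such result for sets given only by quasi-nonexpansive mappings.
2. Theorem 3.2 determines exactly which families of error bounds make the case $\theta=1$ solvable.

Several ingredients are borrowed. The two-half-space update is Haugazeau's [2, 13], used here with a moving base point. The distance estimate is a hybrid steepest descent iteration in $H\times H$. The final convergence argument is a block version of an idea of Maingé [17]. The impossibility proof uses the standard devices of hiding information from an oracle method [19] and forcing its outputs to oscillate [5].

Section 2 collects preliminaries. Section 3 states the algorithm and proves both theorems. Section 4 returns to bandwidth allocation, and Section 5 concludes.

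## 2. Mathematical Preliminaries

We write $P_K$ for the projection onto a nonempty closed convex set $K$, $d(x,K)$ for the distance from $x$ to $K$, and $\rightharpoonup$ for weak convergence. We use repeatedly that
$$\|P_Kx-w\|^2\le\|x-w\|^2-\|x-P_Kx\|^2\qquad(w\in K).\tag{2}$$
For $y,z\in H$, let
$$E(y,z):=\{x:\langle y-z,x-z\rangle\le0\}.$$
This is a half-space, or $H$ if $y=z$. We have $P_{E(y,z)}y=z$ and $K\subset E(y,P_Ky)$.

### 2.1. Quasi-nonexpansive mappings

A mapping $U:H\to H$ with a fixed point is *quasi-nonexpansive* if $\|Ux-w\|\le\|x-w\|$ for all $x\in H$ and $w\in\mathrm{Fix}(U)$. Its fixed point set is then closed and convex [2]. By the parallelogram law, $\bar U:=(I+U)/2$ satisfies
$$\|\bar Ux-w\|^2\le\|x-w\|^2-\|x-\bar Ux\|^2\qquad(w\in \mathrm{Fix}(U)).\tag{3}$$
Equivalently, $\mathrm{Fix}(U)\subset E(x,\bar Ux)$. A mapping that satisfies (3) in place of $\bar U$ is *quasi-firmly nonexpansive*.

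We call $U$ *weakly fixed-point closed* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$. In $\mathbb R^S$, this is the fixed-point closedness of [14]. Every nonexpansive mapping has this property [3, Corollary 4.18].

### 2.2. Strongly convex functions

Under (A3), $f$ is weakly lower semicontinuous, bounded below and coercive. The following inequality is standard [4].

**Lemma 2.1.** *Let $\alpha>0$ and $x^+:=\mathrm{prox}_{\alpha h}(v-\alpha\nabla g(v))$. If $f(w)<\infty$, then*
$$\|x^+-w\|^2\le\|v-w\|^2-(1-\alpha L)\|x^+-v\|^2-2\alpha\big(f(x^+)-f(w)\big).$$

*Proof.* We have $(v-x^+)/\alpha-\nabla g(v)\in\partial h(x^+)$. Convexity and smoothness of $g$ give
$$g(w)\ge g(x^+)+\langle\nabla g(v),w-x^+\rangle-\tfrac L2\|x^+-v\|^2.$$
Add the subgradient inequality for $h$ and expand $2\langle v-x^+,w-x^+\rangle$. ∎

**Lemma 2.2.** *Let $\eta>0$. If $x_j\rightharpoonup\bar x\in X_\theta$ and $f(x_j)\le f(x^\star)+2\eta$, then $\limsup_j\|x_j-x^\star\|\le\sqrt{8\eta/c}$.*

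*Proof.* Strong convexity gives
$$f\big((x_j+x^\star)/2\big)\le f(x^\star)+\eta-\tfrac c8\|x_j-x^\star\|^2.$$
Since $(\bar x+x^\star)/2\in X_\theta$, the lower limit of the left side is at least $f(x^\star)$. ∎

### 2.3. Error bounds

A *modulus* is a nondecreasing function $\varphi:(0,1]\to(0,\infty)$ with $\varphi(t)\ge t$ and $\lim_{t\downarrow0}\varphi(t)=0$. A quasi-nonexpansive $U$ is *$\varphi$-regular* if, for each bounded set, there is a constant $K$ such that
$$d(x,\mathrm{Fix}(U))\le K\varphi(t)\quad\text{whenever $x$ is in that set and }\|x-Ux\|\le t,\ 0<t\le1.$$
It suffices to check this for small $t$. A $\varphi$-regular mapping is weakly fixed-point closed.

For a family $\Phi$ of moduli, we call $U$ *$\Phi$-regular* if it is $\varphi$-regular for some $\varphi\in\Phi$. The family is *dominated* if there is a modulus $\psi$ such that every $\varphi\in\Phi$ satisfies $\varphi(t)=O(\psi(t))$ as $t\downarrow0$.

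Every countable family $(\varphi_i)_{i\ge1}$ is dominated by $t+\sum_i2^{-i}\varphi_i(t)/\varphi_i(1)$. The Hölder moduli $t^\gamma$, $0<\gamma\le1$, are dominated by
$$\psi_0(t):=\frac1{1+\log(1/t)}.$$
The family of all moduli is not dominated, because $\psi+\sqrt\psi$ is not $O(\psi)$.

## 3. Fixed Point Optimization Algorithm for Problem 1.1

**Algorithm 3.1.**

*Step 0.* Choose $(\alpha_n)\subset(0,\infty)$, $(\varepsilon_n)\subset[0,\infty)$ and $x_0,p_0,q_0\in H$. Put $\gamma_n:=(n+1)^{-1/2}$, $E_0:=H$ and $n:=0$.

*Step 1 (estimate the distance).* Compute
$$s_n:=\bar Tp_n-\bar Qq_n,\qquad p_{n+1}:=P_B(\bar Tp_n-\gamma_ns_n),\qquad q_{n+1}:=\bar Qq_n+\gamma_ns_n,$$
$$\delta_n:=\frac{\sum_{k\le n}\gamma_k\|s_k\|}{\sum_{k\le n}\gamma_k},\qquad r_n:=\theta\delta_n+\varepsilon_n.$$

*Step 2 (update a half-space containing $D$).* Compute
$$y_n:=P_{E_n}x_n,\qquad z_n:=P_{E_n\cap E(y_n,\bar Qy_n)}x_n,\qquad E_{n+1}:=E(x_n,z_n).$$
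Let $u_n$ be the point nearest to $x_n$ in the closed ball with center $z_n$ and radius $r_n$.

*Step 3 (decrease the objective).* Compute
$$v_n:=\bar Tu_n,\qquad x_{n+1}:=\mathrm{prox}_{\alpha_nh}\big(v_n-\alpha_n\nabla g(v_n)\big).$$
Increase $n$ by one and return to Step 1.

By induction, $D\subset E_n\cap E(y_n,\bar Qy_n)\subset E_{n+1}$, so the algorithm is well defined. The projection onto two half-spaces has a closed form [3, Section 28.3]. Each iteration evaluates $T$ and $Q$ twice, and only a fixed number of vectors is stored.

**Theorem 3.1.** *Assume (A1)–(A4), and let $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\varepsilon_n\to0$. Then $\delta_n\to\delta$. Moreover, $x_n\to x^\star$ and $z_n\to P_Dx^\star$ strongly in each of the following cases:*

1. *$C\cap D\ne\emptyset$;*
2. *$\theta>1$;*
3. *$T$ and $Q$ are $\psi$-regular for a modulus $\psi$, and $\varepsilon_n/\psi\big((n+1)^{-1/8}\big)\to\infty$.*

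Case 1 recovers the conclusion of [14, Theorem 3.1] under weaker assumptions on the data. Results of this type are known for other iterations [8, 15]. The new content lies in cases 2 and 3. In case 3, the single choice $\varepsilon_n=1/\sqrt{\log(n+2)}$ covers all Hölder error bounds, with unknown exponents and constants.

A different algorithm is needed, as the following example shows. Let $a>0$, $C=[-a,a]\times\{0\}$, $T=P_C$ and $f(x)=\frac12\|x-(a,0)\|^2$. Let $Q=Q_{\rm sp}$ with
$$\mathcal P(x)=\big(x^1+a(x^2-1)\big)^2+(x^2-1)^2,\qquad p=0,$$
where $x=(x^1,x^2)$. Then $D=\{(0,1)\}$, $\delta=1$ and $Q(a,0)=(a,1/2)$. Started at $(a,0)$, iteration (1) never moves. This point is at distance $\sqrt{1+a^2}$ from $D$, so for any given $\theta$ it lies outside $X_\theta$ when $a$ is large.

To show that case 3 is sharp, we fix the box
$$C_0:=[-1,1]\times[-2,-1]\times[0,1]\subset\mathbb R^3.$$
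A *deterministic method* chooses query points $\xi_n$ and outputs $o_n$ as arbitrary functions of $Q(\xi_0),\dots,Q(\xi_{n-1})$. Its memory and arithmetic are unrestricted.

**Theorem 3.2.** *For a nonempty family $\Phi$ of moduli, the following are equivalent.*

- *(a) $\Phi$ is dominated.*
- *(b) There is a sequence $\varepsilon_n\to0$ for which Algorithm 3.1, with $(\alpha_n)$ as in Theorem 3.1, converges to $x^\star$ on every instance of Problem 1.1 with $\theta=1$ and with $\Phi$-regular $T$ and $Q$.*
- *(c) There is a deterministic method whose outputs converge to some point of $C_0$ nearest to $\mathrm{Fix}(Q)$, for every quasi-firmly nonexpansive, $\Phi$-regular $Q:\mathbb R^3\to\mathbb R^3$.*

Taking $\Phi$ to be the family of all moduli shows that case 2 of Theorem 3.1 cannot be extended to $\theta=1$ by any such method. This remains true when $T$ is the projection onto a box and $Q$ satisfies the assumptions of [14].

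### 3.1. Proof of Theorem 3.1

The letter $K$ denotes constants independent of the iteration index. We begin with Step 1.

**Lemma 3.1.** *We have $\delta_n\to\delta$. If $T$ and $Q$ are $\psi$-regular, then $\delta-\delta_n\le K\psi\big((n+1)^{-1/8}\big)$.*

*Proof.* Choose $(\hat p,\hat q)\in C\times D$ with $\|\hat p-\hat q\|=\delta$, and put
$$V_k:=\|p_k-\hat p\|^2+\|q_k-\hat q\|^2,\qquad \rho_k^2:=\|p_k-\bar Tp_k\|^2+\|q_k-\bar Qq_k\|^2.$$
Since $\hat p\in B$, (2) and (3) give
$$V_{k+1}\le V_k-\rho_k^2-2\gamma_k\langle s_k,s_k-(\hat p-\hat q)\rangle+2\gamma_k^2\|s_k\|^2.\tag{4}$$

If $\delta=0$, then $V_{k+1}\le V_k$, because $\gamma_k\le1$. Otherwise $B$ is bounded, and so are $(p_k)$ and $(\bar Tp_k)$. In that case
$$\|q_{k+1}-\hat q\|\le(1-\gamma_k)\|q_k-\hat q\|+\gamma_k\|\bar Tp_k-\hat q\|.$$
Thus $(p_k)$, $(q_k)$ and $(s_k)$ are bounded in both cases.

Since $2\langle s,s-e\rangle\ge\|s\|^2-\|e\|^2$, (4) yields
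$$\rho_k^2+\gamma_k(\|s_k\|^2-\delta^2)\le V_k-V_{k+1}+K\gamma_k^2.\tag{5}$$
Put $A_n:=\sum_{k\le n}\gamma_k\ge\sqrt{n+1}$ and $\kappa_n:=(1+\log(n+1))/\sqrt{n+1}$. Summing (5) and using Jensen's inequality, we obtain $\delta_n^2\le\delta^2+K\kappa_n$. Hence $\limsup\delta_n\le\delta$.

For the lower bound, multiply (5) by $\gamma_k$ and sum. Since $(\gamma_k)$ decreases, $\sum_{k\le n}\gamma_k(V_k-V_{k+1})\le V_0$. Therefore
$$A_n^{-1}\sum_{k\le n}\gamma_k\rho_k^2\le K\kappa_n.$$
Let $\omega(t):=\sup\{(\delta-\|s_k\|)_+:\rho_k\le t\}$, with $\sup\emptyset:=0$. Markov's inequality gives
$$\delta-\delta_n\le\omega(t)+K\kappa_n/t^2\qquad(t>0).\tag{6}$$

Suppose that $\rho_{k_j}\to0$. By (A1), every weak cluster point of $(p_{k_j},q_{k_j})$ lies in $C\times D$. Hence $\liminf_j\|s_{k_j}\|\ge\delta$. This shows that $\omega(t)\to0$ as $t\downarrow0$. With $t=\frac12(n+1)^{-1/8}$ we have $\kappa_n/t^2=O(t)$, and (6) gives $\liminf\delta_n\ge\delta$.

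Finally, (3) implies $\delta-\|s_k\|\le d(p_k,C)+d(q_k,D)$. Under $\psi$-regularity we thus have $\omega(t)\le K\psi(2t)$ for $t\le1/2$. The second assertion follows from (6) and $t\le\psi(2t)$. ∎

In particular, $r_n\to\theta\delta$. Call $w\in X_\theta$ *admissible* if $f(w)<\infty$ and $d(w,D)\le r_n$ for all large $n$.

**Lemma 3.2.** *In each case of Theorem 3.1 and for every $\eta>0$, there is an admissible $w$ with $f(w)\le f(x^\star)+\eta$.*

*Proof.* In case 1, take $w=x^\star$. In case 3, Lemma 3.1 gives $r_n\ge\theta\delta$ for large $n$, and $w=x^\star$ works again.

In case 2 we may assume that $\delta>0$. The point $z$ in (A4) then satisfies $d(z,D)<\theta\delta$. Put $w:=(1-t)x^\star+tz$ with $t>0$ small. By convexity, $d(w,D)<\theta\delta=\lim r_n$ and $f(w)\le f(x^\star)+\eta$. ∎

Next, define
$$\sigma_n:=\|x_n-u_n\|+\|u_n-v_n\|+\|v_n-x_{n+1}\|,\qquad e_n:=\|x_n-z_n\|=d(x_n,E_{n+1}).$$
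Then $\|x_{n+1}-x_n\|\le\sigma_n$ and $e_n\le r_n+\sigma_n$.

**Lemma 3.3.** *If $w$ is admissible, then for all large $n$,*
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-\tfrac16\sigma_n^2-2\alpha_n\big(f(x_{n+1})-f(w)\big).\tag{7}$$

*Proof.* The point $u_n$ is the projection of $x_n$ onto $\{x:d(x,E_{n+1})\le r_n\}$. This set contains $w$ for large $n$, because $D\subset E_{n+1}$. Apply (2), then (3), then Lemma 2.1 with $\alpha_nL\le1/2$. The three squared displacements in $\sigma_n$ sum to at least $\sigma_n^2/3$. ∎

A single evaluation of $Q$ need not reveal $d(x_n,D)$. The next lemma shows that the stored half-space does reveal it whenever the iterates move little for many steps.

**Lemma 3.4.** *Let $m_j\to\infty$, $n_j-m_j\to\infty$ and $\sum_{k=m_j}^{n_j}\sigma_k\to0$. If $x_{n_j}\rightharpoonup\bar x$, then*
$$\bar x\in C\qquad\text{and}\qquad d(\bar x,D)\le\liminf_je_{n_j}\le\theta\delta.$$

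*Proof.* We have $u_{n_j}\rightharpoonup\bar x$ and $u_{n_j}-Tu_{n_j}\to0$, so $\bar x\in C$. The last inequality follows from $e_n\le r_n+\sigma_n$.

Since $z_k$ belongs to both $E_k$ and $E(y_k,\bar Qy_k)$, (2) gives
$$e_k^2\ge\|x_k-y_k\|^2+\|y_k-z_k\|^2\ge\|x_k-y_k\|^2+\|y_k-\bar Qy_k\|^2.$$
Also, $\|x_k-y_k\|=d(x_k,E_k)\ge e_{k-1}-\sigma_{k-1}$. Consequently,
$$e_k\ge e_{k-1}-\sigma_{k-1},\qquad\|y_k-\bar Qy_k\|^2\le e_k^2-e_{k-1}^2+2e_{k-1}\sigma_{k-1}.\tag{8}$$

The numbers $e_k$ with $m_j\le k\le n_j$ are bounded uniformly in $j$. Summing the second inequality in (8) over $m_j<k\le n_j$ therefore gives a bound independent of $j$. Hence there are indices $i_j\in(m_j,n_j]$ with $y_{i_j}-Qy_{i_j}\to0$.

The first inequality in (8) gives
$$\|x_{i_j}-y_{i_j}\|\le e_{i_j}\le e_{n_j}+o(1),$$
and we also have $x_{i_j}\rightharpoonup\bar x$. Pass to a subsequence along which $e_{n_j}$ tends to its lower limit and $y_{i_j}\rightharpoonup\bar y$. By (A1), $\bar y\in D$. Weak lower semicontinuity of the norm gives $\|\bar x-\bar y\|\le\liminf_je_{n_j}$. ∎

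*Proof of Theorem 3.1.* Fix $\eta>0$ and take $w$ from Lemma 3.2. Put
$$\rho:=\sqrt{8\eta/c},\qquad\Gamma_n:=\|x_n-w\|^2,\qquad K_w:=2\big(f(w)-\inf f\big).$$
Lemma 2.2, applied to a constant sequence, gives $\|w-x^\star\|\le\rho$. By (7), for large $n$,
$$\Gamma_{n+1}\le\Gamma_n-\tfrac16\sigma_n^2+K_w\alpha_n.\tag{9}$$

We claim that there are $\ell\ge1$ and $n_0$ such that
$$n\ge n_0,\quad\Gamma_n\ge9\rho^2\quad\Longrightarrow\quad\Gamma_{n+\ell}\le\Gamma_n-2\eta\sum_{k=n}^{n+\ell-1}\alpha_k.\tag{10}$$

Suppose not. For each $\ell$, choose an index $m_\ell\ge\ell$ at which (10) fails. Take it so large that (7) holds and $\alpha_k\le\ell^{-3}$ for all $k\ge m_\ell$. Summing (7) over $J_\ell:=\{m_\ell,\dots,m_\ell+\ell-1\}$, we obtain
$$\frac16\sum_{k\in J_\ell}\sigma_k^2+2\sum_{k\in J_\ell}\alpha_k\big(f(x_{k+1})-f(w)\big)<2\eta\sum_{k\in J_\ell}\alpha_k.$$
This has two consequences.

- We have $\sum_{k\in J_\ell}\sigma_k^2\le6(K_w+2\eta)\ell^{-2}$. By the Cauchy–Schwarz inequality, $\sum_{k\in J_\ell}\sigma_k\to0$.
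- Some $k_\ell\in J_\ell$ satisfies $f(x_{k_\ell+1})<f(w)+\eta\le f(x^\star)+2\eta$.

Since $f$ is coercive, a subsequence of $(x_{k_\ell+1})$ converges weakly to some $\bar x$. The iterates indexed by $J_\ell$ are within $o(1)$ of $x_{k_\ell+1}$, so Lemma 3.4 gives $\bar x\in X_\theta$. Along this subsequence, Lemma 2.2 yields $\limsup\|x_{m_\ell}-w\|\le2\rho$. This contradicts $\Gamma_{m_\ell}\ge9\rho^2$ and proves (10).

Now consider the indices $n_0+i\ell$ for $i\ge0$. Since $\sum_n\alpha_n=\infty$, (10) forces $\Gamma_{n_0+i\ell}<9\rho^2$ for infinitely many $i$. A block of $\ell$ steps that starts at or above $9\rho^2$ does not end higher than it starts. By (9), the increase within any block is $o(1)$. Hence $\limsup\Gamma_n\le9\rho^2$, and so $\limsup\|x_n-x^\star\|\le4\rho$. Since $\eta$ is arbitrary, $x_n\to x^\star$.

It follows that $(\Gamma_n)$ converges, and (9) gives $\sigma_n\to0$. For any $n_j\to\infty$, we can therefore choose $m_j$ as in Lemma 3.4. Thus $\liminf e_n\ge d(x^\star,D)$. Since $P_Dx_n\in E_{n+1}$, (2) gives
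$$\|z_n-P_Dx_n\|^2\le d(x_n,D)^2-e_n^2.$$
The upper limit of the right side is at most zero, so $z_n\to P_Dx^\star$. ∎

### 3.2. Proof of Theorem 3.2

If $\psi$ dominates $\Phi$, then every $\Phi$-regular mapping is $\psi$-regular. Thus (a) implies (b) by Theorem 3.1, with $\varepsilon_n:=\psi((n+1)^{-1/8})^{1/2}$. To see that (b) implies (c), take $T=P_{C_0}$, $B=C_0$ and $f=\frac12\|\cdot\|^2$.

It remains to prove that (c) implies (a). Fix a method as in (c), and write $x=(x^1,x^2,x^3)$.

**A plane that the method never queries.** Call a half-space *rational* if it is defined by an inequality with rational coefficients. Consider the runs in which every answer is the projection of the query onto a rational half-space. There are only countably many finite runs of this kind, so they produce only countably many query points. Choose $\lambda\in(0,1)$ that is not the third coordinate of any of them, and put
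$$\Pi:=\{x:x^3=\lambda\}.$$
For each $s\ne\lambda$, fix a rational half-space $W_s\supset\Pi$ whose distance from the plane $\{x^3=s\}$ is at least $|s-\lambda|/2$.

**A family of mappings.** Let $M=(m_1<m_2<\cdots)$ be a nonempty, finite or infinite sequence of positive integers. Put
$$b_k:=10^{-m_k},\qquad a_k(s):=b_k\big((-1)^ks-3\big),\qquad G_k:=\{x:x^2\ge a_k(x^1)\},$$
$$D_M:=\Pi\cap\bigcap_kG_k.$$
Each $G_k$ is rational, and $(0,0,\lambda)\in D_M$.

We shall choose positive thresholds $\infty=t_1\ge t_2\ge\cdots$, where $t_{k+1}\le2^{-k}$ depends only on $(m_1,\dots,m_k)$. Given these, define $Q_M$ as follows.

- If $x\in\Pi$, let $Q_Mx:=P_{D_M}x$.
- If $x\notin\Pi$, list $W_{x^3}$ and then, in order, those $G_k$ with $|x^3-\lambda|<t_k$. This list is finite. Let $Q_Mx$ be the projection of $x$ onto the first listed half-space among those farthest from $x$.

Each value $Q_Mx$ is the projection of $x$ onto a closed convex set containing $D_M$, and $Q_Mx\ne x$ for $x\notin\Pi$. Hence $\mathrm{Fix}(Q_M)=D_M$, and $Q_M$ is quasi-firmly nonexpansive by (2). By the choice of $\lambda$ and induction on $n$, the method never queries a point of $\Pi$ when run on $Q_M$.

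On $\Pi$ we have $d(x,D_M)=\|x-Q_Mx\|$. For $x\notin\Pi$ with $\|x-Q_Mx\|\le t$, we have
$$|x^3-\lambda|\le2t,\qquad a_k(x^1)-x^2\le2t\ \text{ for every listed }G_k.\tag{11}$$
Changing the last two coordinates of $x$ shows that
$$d(x,D_M)\le|x^3-\lambda|+\Big(\sup_ka_k(x^1)-x^2\Big)_+.\tag{12}$$

**Finite sequences and the choice of thresholds.** We proceed by induction on the length $k$ of $M$. The thresholds $t_1,\dots,t_k$, and hence $Q_M$, are already defined. If $t<t_k/2$ in (11), then all the $G_i$ are listed, and (12) gives $d(x,D_M)\le4t$. So $Q_M$ is $\varphi$-regular for every modulus $\varphi$.

The unique point of $C_0$ nearest to $\Pi\cap G_k$ is
$$\hat x:=\big((-1)^{k+1},-1,\lambda\big).$$
Its projection onto $\Pi\cap G_k$ has first coordinate in $[-2,2]$. On that interval,
$$a_k\ge-5b_k\ge-b_i\ge a_i\qquad(i<k),$$
so this projection belongs to $D_M$. Since $D_M\subset\Pi\cap G_k$, it follows that $\hat x$ is also the unique point of $C_0$ nearest to $D_M$.

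By (c), there is $N=N(M)\ge k$ such that the run on $Q_M$ satisfies
$$(-1)^{k+1}o_N^1>1/2.\tag{13}$$
For this run, define
$$t_{k+1}=t(M):=\min\Big\{t_k,\ 2^{-k},\ \min_{n<N}|\xi_n^3-\lambda|\Big\}>0.$$
If $M'$ extends $M$, then $Q_{M'}x=Q_Mx$ whenever $|x^3-\lambda|\ge t_{k+1}$. The first $N$ answers are therefore unchanged, and (13) also holds for the run on $Q_{M'}$.

**A dominating modulus.** For $m\ge1$, put
$$\tau_m:=\tfrac12\min\{t(M):M\text{ is a nonempty finite sequence with entries at most }m\}.$$
The minimum is over a finite set, so $\tau_m>0$. The sequence $(\tau_m)$ is nonincreasing, and $\tau_m\le2^{-m}$. Define a modulus by
$$\psi(t):=\begin{cases}t+10^{-m}&\text{if }\tau_{m+1}<t\le\tau_m,\\ t+1&\text{if }t>\tau_1.\end{cases}$$

Let $\varphi\in\Phi$. If $\varphi(\tau_m)<10^{-m}$ for all large $m$, then $\varphi\le\psi$ near zero. It therefore suffices to rule out the possibility that $\varphi(\tau_m)\ge10^{-m}$ for infinitely many $m$.

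Suppose that this happens, and let $M$ enumerate those $m$. We show that $Q_M$ is $\varphi$-regular. Let $x\notin\Pi$ and $\|x-Q_Mx\|\le t\le1$, and let $G_k$ be the last half-space listed for $x$. By (11), $t_{k+1}\le|x^3-\lambda|\le2t$. Hence $\tau_{m_k}\le t$, and so $b_k\le\varphi(t)$. For $i>k$ we have
$$a_i(x^1)-a_k(x^1)\le(3+2|x^1|)\,b_k.$$
Combining this with (11) and (12), we obtain
$$d(x,D_M)\le4t+(3+2|x^1|)\,b_k\le(7+2|x^1|)\,\varphi(t).$$

Thus $Q_M$ is $\varphi$-regular, and (c) requires the outputs on $Q_M$ to converge. But $M$ extends each of its finite initial segments, so (13) holds for every $k$, at an index $N\ge k$. The outputs therefore diverge. This contradiction proves that $\psi$ dominates $\Phi$. ∎

**Remark 3.1.** Randomization does not help. Suppose that the rules of the method are Borel functions of the answers and a random seed, and that convergence in (c) holds almost surely. The third coordinates of the possible queries form countably many random variables. Choose $\lambda$ to be an atom of none of them. Take $W_s$ to be the first suitable half-space in a fixed enumeration, so that $Q_M$ is Borel.

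Now choose $N(M)\ge k$ and $0<t(M)\le\min\{t_k,2^{-k}\}$ so that, with probability at least $1-2^{-k}$, (13) holds and the first $N$ queries are at distance at least $t(M)$ from $\Pi$. The rest of the construction is unchanged. The Borel–Cantelli lemma then gives almost sure divergence on the final mapping.

## 4. Application to Bandwidth Allocation with Operational Constraints

Assume that every source uses a link and that $D=\{x:\mathcal P(x)\le p\}$ is nonempty. Let $\bar c:=\max_lc_l$. Take $T=T_{\rm proj}$, $Q=Q_{\rm sp}$, $B=[0,\bar c]^S$ and $g=0$. Let $h=-\mathcal U$ on $(0,\bar c]^S$ and $h=\infty$ elsewhere.

Then (A1)–(A3) hold with $c=\min_sw_s/\bar c^2$, and Step 3 is explicit:
$$x_{n+1}^s=\min\Big\{\bar c,\ \tfrac12\Big(v_n^s+\sqrt{(v_n^s)^2+4\alpha_nw_s}\Big)\Big\}.$$
The logarithmic utility is therefore covered, although its gradient is not globally Lipschitz continuous.

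**Corollary 4.1.** *Let $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\varepsilon_n=1/\sqrt{\log(n+2)}$. With the data above, Algorithm 3.1 converges to the maximizer of $\mathcal U$ over $X_\theta$ in each of the following cases:*

1. *$C\cap D$ contains a vector with positive coordinates;*
2. *$C\cap D=\emptyset$ and $\theta>1$;*
3. *$\theta=1$, $X_1$ contains a vector with positive coordinates, and either $\inf\mathcal P<p$ or $\mathcal P$ is semialgebraic.*

*Proof.* Vectors with positive coordinates are dense in $C$, so (A4) holds in case 2. It is assumed in the other two cases. By Theorem 3.1, it remains only to show that $T$ and $Q$ are $\psi_0$-regular in case 3.

A semialgebraic function of $t>0$ that tends to zero as $t\downarrow0$ is $O(t^\gamma)$ for some $\gamma>0$ [11]. Apply this to
$$t\mapsto\sup\{d(x,C):\|x\|\le R,\ \|x-Tx\|\le t\},$$
which is semialgebraic and tends to zero by compactness. Thus $T$ is $\psi_0$-regular.

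Subgradients of $\mathcal P$ are bounded on bounded sets, so $(\mathcal P(x)-p)_+\le K\|x-Qx\|$ on such sets. If $\mathcal P(z)<p$, convexity gives
$$d(x,D)\le\frac{\|x-z\|}{p-\mathcal P(z)}\,(\mathcal P(x)-p)_+.$$
If $\mathcal P$ is semialgebraic, apply the preceding fact, with $R$ large, to
$$t\mapsto\sup\{d(x,D):\|x\|\le R,\ \mathcal P(x)-p\le t\}.$$
In both cases $Q$ is $\psi_0$-regular. ∎

As an illustration, consider the network of [14], with capacity constraints $x^1+x^3\le5$ and $x^2+x^3\le3$ and with unit weights.

- The policy $x^1+x^2+2x^3\ge9$ is unattainable. Here $X_1$ is the segment $\{(5-s,3-s,s):0\le s\le3\}$. With $\theta=1$, the algorithm converges to the point with $s=(8-\sqrt{19})/3$.
- The policy $x^3\ge4$ is also unattainable, with $\delta=1$. Every point of $X_1$ gives source 2 the rate zero, so exact minimization of the violation is undesirable. With $\theta=3/2$, the algorithm converges to $(5/2,1/2,5/2)$.

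## 5. Conclusion

We have removed the common fixed point assumption from strongly convex optimization over the fixed point sets of two quasi-nonexpansive, weakly fixed-point closed mappings. When the sets are disjoint, the algorithm needs a bounded set containing the hard constraint set. It then finds the best point within any prescribed factor $\theta>1$ of the minimal distance, without an error bound. The exact case $\theta=1$ is solvable for a family of error bounds precisely when that family is dominated by one modulus. We have not established convergence rates for the iterates.
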